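\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Exp}{\mathtt{Exp}}
\newcommand{\Retr}{\mathtt{Retr}}
\newcommand{\grad}{\mathtt{grad}}
\newcommand{\hess}{\mathtt{Hess}}

\title{A Critical Exponent for Adaptive Gradient Descent Ascent\\ on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
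\maketitle

\begin{abstract}
Adaptive single-loop methods for Riemannian minimax optimization divide the dual stepsize by a power $\beta$ of the accumulated squared gradient norms. Their analysis assumes that the dual iterates stay bounded. We determine for which $\beta$ this is true. For strongly concave problems with linearly growing gradients, every $\beta\in(0,1)$ is safe in Euclidean space. On hyperbolic space and on positive definite matrices, the iterates are bounded on all such problems if and only if $\beta>1/3$. Below $1/3$, arbitrarily small bounded noise can send them to infinity even when the objective is the negative squared distance. More generally, if the curvature at distance $r$ is of order $-r^{2p}$ and the stochastic gradients grow at most like $r^q$, the critical exponent is exactly
\[
\max\left\{\frac{p+1}{p+3},\ \frac{p+2q-1}{p+4q-1}\right\}.
\]
The two values singled out by the existing theory, $1/3$ and $1/2$, are the critical exponents of hyperbolic space for linear and for unrestricted growth, and both can diverge with exact gradients. For a compact primal manifold and bounded dual curvature, our stability theorem yields iteration complexities $\cO(\epsilon^{-2})$ and $\cO(\epsilon^{-4-\delta})$ in the deterministic and stochastic settings, under local first-order smoothness and with no hypothesis on the trajectory.
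\end{abstract}

\section{Introduction}
Many learning and estimation tasks lead to a minimax problem whose variables live on manifolds:
\begin{equation}\label{eq.problem}
\min_{x\in\cM_x}\max_{y\in\cM_y} f(x,y).
\end{equation}
Here $f$ is nonconvex in $x$ and geodesically strongly concave in $y$, and $\cM_y$ is a Hadamard manifold. \citet{wang2026} proposed two adaptive single-loop methods for \eqref{eq.problem}, RAGDA for exact gradients and RSAGDA for stochastic ones. Both use the dual stepsize $\eta^y/(v^y_{t+1})^\beta$, where $v^y_{t+1}$ accumulates the squared norms of the dual gradients. Their deterministic theorem allows any $\beta\in(0,1)$ below the primal exponent. Their two stochastic bounds are optimized at $\beta=1/3$ and at $\beta=1/2$.

These results rest on a hypothesis about the trajectory. Assumption~4 of \citet{wang2026} asks a curvature constant to stay bounded along the iterates, which amounts to asking that $y_t$ stay within a bounded distance of the inner maximizer. Their other hypotheses depend on this one. A strongly concave function has unbounded gradient, and on hyperbolic space or the positive definite matrices it cannot be globally smooth \citep{hamilton2021,criscitiello2022}. Gradient and smoothness bounds are therefore available only if the iterates remain in a bounded set. We ask:
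\begin{center}
\emph{For which exponents $\beta$ does the adaptive stepsize itself keep the iterates bounded?}
\end{center}

\subsection{Motivating examples}
\paragraph{Inner Fr\'echet means.} Let $f(x,y)=\varphi(x)-\E_\xi[d^2(y,A(x,\xi))]$, where $A(x,\xi)$ ranges over a bounded subset of hyperbolic space or of the manifold $\cP(n)$ of positive definite matrices with its affine-invariant metric. The dual gradient grows linearly with the distance, which is the slowest growth that strong concavity permits. The dual Hessian is nevertheless unbounded.

\paragraph{Regularized robust likelihood.} The first experiment of \citet{wang2026} has $x$ on a sphere, $Y\in\cP(n)$, data $a_1,\dots,a_m$ and
\begin{equation}\label{eq.mle}
f(x,Y)=-\frac m2\log\det Y-\frac12\sum_{i=1}^m(a_i-x)^\top Y^{-1}(a_i-x)-c\,d^2(Y,I),\qquad c>0.
\end{equation}
Here the dual gradient grows exponentially with the distance.

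\subsection{Related works}
The stepsizes of \citet{wang2026} come from the Euclidean method TiAda \citep{li2023}, which builds on AdaGrad-Norm \citep{ward2020}. Analyses of Riemannian AdaGrad-type methods usually project onto a bounded set \citep{becigneul2019} or assume global bounds on the gradient or its Lipschitz constant \citep{sakai2024,bento2025}.

Several works prove that iterates on a Hadamard manifold are bounded by putting problem information into the stepsize. \citet[Theorem~3]{bonnabel2013} divides it by a factor that depends on the curvature and the gradient size. \citet{martinez2024} use a local smoothness constant, and \citet{dodd2024} use damped stepsizes that involve a curvature bound. Stability of the implicit stochastic gradient scheme in hyperbolic space is studied in \citet{implicit2026}. In Euclidean space, \citet{wang2023} show that AdaGrad can fail under generalized smoothness when its learning rate is large. We know of no earlier result in which sectional curvature imposes a threshold on the exponent of an adaptive stepsize.

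We borrow several ideas. A radial drift condition like ours appears in \citet{bonnabel2013}. \citet{durmus2021} observed that on Hadamard manifolds a Lyapunov function of linear growth behaves better than the squared distance. Our rate proof follows \citet{yang2022} in tracking the primal function together with the dual gap, and \citet{li2023} in passing to a stepsize determined by the past.

\subsection{Main contributions}
Let $r$ denote the distance to a base point of $\cM_y$. Suppose the curvature is bounded below by a multiple of $-(1+r)^{2p}$ and the stochastic dual gradients are $\cO(r^q)$, where $p\ge-1$ and $1\le q\le\infty$. The value $q=\infty$ means that growth is unrestricted. Define
\begin{equation}\label{eq.critical}
\beta_p(s)=\frac{p+2s-1}{p+4s-1},\qquad \beta_p(\infty)=\frac12,\qquad
\beta^*(p,q)=\max\{\beta_p(1),\beta_p(q)\}.
\end{equation}

\begin{table}[h]
\centering
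\begin{tabular}{lccc}
\toprule
Dual manifold & $q=1$ & $1<q<\infty$ & $q=\infty$\\
\midrule
Euclidean space ($p=-1$) & $0$ & $\frac{q-1}{2q-1}$ & $\frac12$\\[3pt]
Hyperbolic space, $\cP(n)$ ($p=0$) & $\frac13$ & $\frac{2q-1}{4q-1}$ & $\frac12$\\[3pt]
Curvature of order $-r^{2p}$, $p\ge1$ & $\frac{p+1}{p+3}$ & $\frac{p+1}{p+3}$ & $\frac{p+1}{p+3}$\\
\bottomrule
\end{tabular}
\caption{The critical exponent $\beta^*(p,q)$ in dimension at least two.}
\end{table}

We show that $\beta^*$ is the exact threshold. If $\beta>\beta^*$, the iterates stay in a deterministic ball for all values of the other hyperparameters and all initial points (Theorem~\ref{th.stable}). If $\beta<\beta^*$, they can escape to infinity however small $\eta^y$ is (Theorem~\ref{th.diverge}). On manifolds containing a hyperbolic plane we also give divergent examples with exact gradients at the critical values $1/3$ and $1/2$ (Theorem~\ref{th.border}). None of the examples depends on $x$, so the same thresholds hold for Riemannian AdaGrad-Norm in plain minimization.

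Above the threshold we obtain convergence rates that need only local smoothness (Theorem~\ref{th.rate}). They cover both motivating examples. Under first-order smoothness they improve the $\cO(\epsilon^{-6})$ bound of \citet{wang2026} for RSAGDA to $\cO(\epsilon^{-4-\delta})$ for any $\delta>0$.

\section{Preliminaries: Riemannian geometry}
Throughout, $\cM_x$ is a compact Riemannian manifold without boundary, such as a sphere or a Stiefel manifold. The manifold $\cM_y$ is Hadamard: it is complete, simply connected and nonpositively curved. We fix $o\in\cM_y$ and write $r(y)=d(o,y)$ and $\partial_r=\grad\,r$. The component of a tangent vector $u$ orthogonal to $\partial_r$ is $u^\perp$. A function $h$ is $\mu$-strongly concave if $s\mapsto h(\ell(s))+\mu s^2/2$ is concave for every unit-speed geodesic $\ell$. The function $r$ is convex, and $-r^2/2$ is smooth and $1$-strongly concave. A random point is \emph{$\epsilon$-stationary} if $\E[\|\grad_xf\|^2+\|\grad_yf\|^2]\le\epsilon^2$ there.

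\begin{assumption}[Curvature]\label{as.curv}
There are $p\ge-1$ and $k>0$ such that all sectional curvatures of $\cM_y$ at $y$ are at least $-k^2(1+r(y))^{2p}$.
\end{assumption}
\citet{wang2026} consider $p=0$. Flat space satisfies the assumption with $p=-1$.

\begin{assumption}[Retractions]\label{as.retr}
Both manifolds carry smooth, globally defined retractions. There are $\bar c\ge1$ and $c_R\ge0$ such that on $\cM_y$ the vector $w=\Exp_y^{-1}(\Retr_y(u))$ satisfies $\|w\|^2\le\bar c\|u\|^2$ and $\|w-u\|\le c_R\|u\|^2$. If $p<0$, then $\Retr=\Exp$ on $\cM_y$.
\end{assumption}
The two inequalities are those of \citet{wang2026}. Remark~\ref{re.retr} explains the restriction for $p<0$.

\begin{assumption}[Objective]\label{as.f}
The function $f$ is differentiable with locally Lipschitz gradient, and $f(x,\cdot)$ is $\mu$-strongly concave for every $x$, where $\mu>0$.
\end{assumption}

\begin{assumption}[Oracle]\label{as.oracle}
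The estimators $g^x(x,y;\xi)$ and $g^y(x,y;\xi)$ of the two partial gradients are unbiased, and are bounded on compact sets uniformly in $\xi$. There are $R_0\ge2$, $\Lambda>0$ and $q\in[1,\infty]$ such that, for all $x$ and $\xi$ and all $y$ with $r(y)\ge R_0$,
\begin{equation}\label{eq.oracle}
\inner{g^y}{\partial_r}\le-\frac\mu2\,r(y),\qquad \|g^y\|\le\Lambda\,r(y)^q.
\end{equation}
The second inequality is void when $q=\infty$.
\end{assumption}
Strong concavity gives $\inner{\grad_yf(x,y)}{\partial_r}\le\|\grad_yf(x,o)\|-\mu r(y)$. Hence the first inequality in \eqref{eq.oracle} is automatic for exact gradients and for bounded noise. It also holds for sample functions that are $\mu$-strongly concave with uniformly bounded gradients at $o$, such as minibatch versions of \eqref{eq.mle}. Global smoothness together with bounded noise implies $q=1$.

\section{Stability above the critical exponent}
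\subsection{The algorithm}
Algorithm~\ref{alg} is the method of \citet{wang2026}, unchanged. The samples at different iterations are independent. The two samples within one iteration may coincide. We write $r_t=r(y_t)$.

\begin{algorithm}[h]
\caption{RSAGDA (RAGDA when the gradients are exact)}\label{alg}
\KwIn{$(x_0,y_0)$; $v_0^x,v_0^y,\eta^x,\eta^y>0$; $\alpha,\beta\in(0,1)$.}
\For{$t=0,1,2,\dots$}{
$g_t^x=g^x(x_t,y_t;\xi_t^x)$, \quad $g_t^y=g^y(x_t,y_t;\xi_t^y)$\;
$v_{t+1}^x=v_t^x+\|g_t^x\|^2$, \quad $v_{t+1}^y=v_t^y+\|g_t^y\|^2$\;
$\eta_t=\eta^x/\max\{v_{t+1}^x,v_{t+1}^y\}^\alpha$, \quad $\gamma_t=\eta^y/(v_{t+1}^y)^\beta$\;
$x_{t+1}=\Retr_{x_t}(-\eta_tg_t^x)$, \quad $y_{t+1}=\Retr_{y_t}(\gamma_tg_t^y)$\;
}
\end{algorithm}

The value $1/3$ can be anticipated as follows. In hyperbolic space, a long step that is not aimed almost exactly at $o$ ends farther from $o$ than it began. Suppose this keeps happening and $\|g_t^y\|\approx r_t$. Then $r^2$ increases by about $v^{-\beta}$ times the increase of the accumulator $v$, so $r^2\approx v^{1-\beta}$. The step length $rv^{-\beta}$ is then of order $v^{(1-3\beta)/2}$. The accumulator eventually makes the steps short only if $\beta>1/3$.

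\subsection{Stability analysis}
We first bound the effect of one step on the distance.

\begin{lemma}\label{le.up}
Under Assumptions~\ref{as.curv} and~\ref{as.retr}, there is a constant $A$ such that, whenever $r(y)\ge2$, every tangent vector $u$ at $y$ satisfies
\[
r(\Retr_y(u))\le r(y)+\inner{\partial_r}{u}+A\,r(y)^p\|u\|^2.
\]
\end{lemma}

Every outward step increases the accumulator, and a large accumulator prevents outward steps. The next lemma applies this trade-off to the crossing of an annulus.

\begin{lemma}\label{le.cross}
Under Assumptions~\ref{as.curv}--\ref{as.oracle}, there is a constant $C$, depending only on the constants in these assumptions, with the following property. Let $R\ge\max\{R_0,r_0\}$. Suppose that $d(y_t,y_{t+1})\le R$ whenever $r_t\le3R$, and that some iterate has $r_t>3R$. Then
\begin{equation}\label{eq.cross}
R\le C\int_0^V\min\left\{\frac{\eta^y}{R\,v^\beta},\ \frac{(\eta^y)^2R^p}{v^{2\beta}}\right\}dv,
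\qquad V=\left(C\eta^yR^{p+2q-1}\right)^{1/\beta},
\end{equation}
where $V=\infty$ if $q=\infty$.
\end{lemma}

For $\beta>\beta^*$ the integral in \eqref{eq.cross} is $o(R)$, so a large annulus cannot be crossed. The proofs are in Appendix~\ref{ap.stable}.

\begin{theorem}\label{th.stable}
Suppose Assumptions~\ref{as.curv}--\ref{as.oracle} hold and $\beta>\beta^*(p,q)$. For every choice of the other inputs of Algorithm~\ref{alg}, there is a deterministic $\bar R<\infty$ such that $r_t\le\bar R$ for all $t$ and all realizations of the samples.

If $q=1$ and $p>-1$, the same holds at $\beta=\beta^*(p,1)$, provided $\eta^y$ is smaller than a positive number depending only on the constants in the assumptions.
\end{theorem}

\begin{remark}
For finite $q$, the classical AdaGrad exponent $1/2$ exceeds $\beta^*$ exactly when $p<1$, that is, when the curvature grows subquadratically. Quadratic growth is also the borderline power for the explosion of Brownian motion \citep[Chapter~4]{hsu2002}.
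\end{remark}

\subsection{Convergence analysis}
Because $\bar R$ is deterministic, local smoothness is enough for a bound in expectation. The proof is in Appendix~\ref{ap.rate}.

\begin{theorem}\label{th.rate}
Suppose Assumptions~\ref{as.curv}--\ref{as.oracle} hold and $\beta^*(p,q)<\beta<\alpha<1$. Let $\sigma^2$ bound the sum of the variances of $g^x$ and $g^y$ on $\cM_x\times\{r\le\bar R\}$, and put $\nu=\max\{\alpha,1-\beta\}$. There is a constant $C$, independent of $T$, such that
\[
\frac1T\sum_{t=0}^{T-1}\E\left[\|\grad_xf(x_t,y_t)\|^2+\|\grad_yf(x_t,y_t)\|^2\right]\le\frac{C(1+\sigma^2T)^\nu}{T}.
\]
\end{theorem}

\begin{remark}
With exact gradients, an $\epsilon$-stationary point appears within $\cO(\epsilon^{-2})$ iterations. With noise and $p\le1$, taking $1/2<\beta<\alpha$ close to $1/2$ gives $\cO(\epsilon^{-4-\delta})$ for every $q$, and in particular for \eqref{eq.mle}. The exact order $\epsilon^{-4}$ is stated by \citet{wang2026} for $\alpha=\beta=1/2$ under second-order smoothness and bounded iterates, and by \citet{zhai2026} for a different Euclidean method under global smoothness. We make no rate claim for $\alpha=\beta$, and we do not optimize the dependence of $C$ on the problem.
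\end{remark}

\section{Divergence at and below the critical exponent}
In this section the dual step uses the exponential map unless stated otherwise, and $f$ depends only on $y$. Adding a function of $x$ would not change the dual iterates. We need the curvature bound to be attained, up to a constant, on some part of the manifold.

\begin{assumption}\label{as.sub}
Assumption~\ref{as.curv} holds, and $\cM_y$ contains a connected, complete, totally geodesic submanifold $\cN\ni o$ of dimension at least two whose sectional curvatures are at most $-k_0^2(1+r)^{2p}$. Here $k_0>0$, except that $k_0=0$ is allowed if $p=-1$.
\end{assumption}
For $n\ge2$, this holds for $\R^n$ with $p=-1$, and for $n$-dimensional hyperbolic space and $\cP(n)$ with $p=0$. In $\cP(n)$, the matrices $\operatorname{diag}(Z,I)$ with $Z\in\cP(2)$ and $\det Z=1$ form a totally geodesic hyperbolic plane. For general $p$, one can take the rotationally symmetric plane of curvature $-(1+r^2)^p$.

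\subsection{Divergence below the critical exponent}
The first lemma is a converse to Lemma~\ref{le.up}.

\begin{lemma}\label{le.down}
Let $\ell:[0,u]\to\cN\setminus\{o\}$ be a unit-speed geodesic, and put $\lambda=-\inner{\ell'(0)}{\partial_r}$. Suppose that $|\lambda|<1$ and that $\hess\,r(\ell',\ell')\ge a\|(\ell')^\perp\|^2$ along $\ell$ for some $a>0$. Then
\begin{equation}\label{eq.long}
r(\ell(u))-r(\ell(0))\ge u-\frac1a\log\frac{2}{1-\lambda}.
\end{equation}
If $\lambda\le\min\{1,au\}/8$, then also
\begin{equation}\label{eq.short}
r(\ell(u))-r(\ell(0))\ge\tfrac14\min\{u,au^2\}.
\end{equation}
\end{lemma}

The loss in \eqref{eq.long} is only logarithmic in the aiming error. For this reason a vanishing perturbation of the gradient is enough to cause escape.

\begin{lemma}\label{le.escape}
Suppose Assumption~\ref{as.sub} holds and $0<\beta<\beta_p(1)$. Put $\omega=2\beta/(1-\beta)$ and fix $\eta^y,v_0^y,\sigma>0$. There are $c,R_1>0$ such that the following holds for every $T$. If $y_0\in\cN$, $r_0\ge R_1$, and for all $t<T$
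\[
g_t^y=-r_t\partial_r+n_t,\qquad n_t\text{ is tangent to }\cN,\qquad \|n_t\|\le\sigma,\qquad \|n_t^\perp\|\ge r_t^{-(p+2)},
\]
then $r_{t+1}\ge r_t+c\,r_t^{1-\omega}$ for $t<T$, and $r_t^\omega\ge r_0^\omega+ct$ for $t\le T$.
\end{lemma}

\begin{theorem}\label{th.diverge}
Suppose Assumption~\ref{as.sub} holds and $0<\beta<\beta^*(p,q)$. Fix any $\eta^y,v_0^y>0$. For every $y_0\in\cN$ with $r_0$ large enough, Algorithm~\ref{alg} diverges on an instance that satisfies Assumptions~\ref{as.f} and~\ref{as.oracle}. More precisely, with constants $c,C>0$ independent of $y_0$:
\begin{itemize}
\item[(a)] Let $\beta<\beta_p(1)$ and fix $\sigma>0$. Take $f=-r^2/2$, and at points of $\cN$ add noise that is uniform on the sphere of radius $\sigma$ in the tangent space of $\cN$. With probability at least $1-C/r_0$,
\[
r_t\ge\max\{r_0,\ c\,t^{(1-\beta)/(2\beta)}\}\qquad\text{for all }t.
\]
\item[(b)] Let $\beta<\beta_p(1)$. The same lower bound holds with exact gradients for some $f=-r^2/2+\varphi$, where $\varphi$ is smooth and $|\varphi|+\|\grad\,\varphi\|+\|\hess\,\varphi\|\le C/r_0$ everywhere.
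\item[(c)] Let $\beta_p(1)\le\beta<\beta_p(q)$. For $f=-r^2/2$ and a symmetric noise of norm at most $r^s$, with a suitable finite $s\in(1,q]$, every realization satisfies $r_t\uparrow\infty$.
\end{itemize}
\end{theorem}
The proofs are in Appendix~\ref{ap.diverge}. Along these trajectories $\|\grad_yf\|\ge r_t/2$, so they never approach stationarity.

\begin{remark}[Prescribed stepsizes do worse]
On a bounded trajectory with persistent noise, $\gamma_t$ is of order $t^{-\beta}$. Yet the schedule $\gamma_t=\eta(t+1)^{-\beta}$ is unstable in hyperbolic space of curvature $-1$ for \emph{every} $\beta\in(0,1)$. Take $f=-r^2/2$ and noise of norm $\sigma$ orthogonal to $\partial_r$. For $r_t\ge\sigma$, \eqref{eq.long} with $a=1$ gives $r_{t+1}\ge(1+\gamma_t)r_t-\log(8r_t^2/\sigma^2)$. The products $\prod_{j<t}(1+\gamma_j/2)$ grow faster than any power of $t$. For large $r_0$, induction therefore gives $\gamma_t\sqrt{r_t}\ge1$ and $r_{t+1}\ge(1+\gamma_t/2)r_t$ for all $t$.
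\end{remark}

\begin{remark}[A retraction can act like curvature]\label{re.retr}
Consider the standard retraction $Y+U+\frac12UY^{-1}U$ \citep{jeuris2012} on the flat manifold $\cP(1)$. In the coordinate $s=\log Y$ it reads $s\mapsto s+\log(1+u+u^2/2)$, and it satisfies both inequalities of Assumption~\ref{as.retr}. Take $f=-s^2/2$, $\beta<1/3$ and $s_0$ large. If $s_{j+1}\ge s_j+1$ for all $j<t$, then $v^y_{t+1}\le2s_t^3$. Hence $\gamma_ts_t\ge\eta^ys_t^{1-3\beta}/2\ge4$ and $s_{t+1}\ge s_t+\log5$. By induction the iterates diverge. Theorem~\ref{th.stable} applies with $p=0$, so the threshold for $q=1$ is again $1/3$.
\end{remark}

\subsection{Divergence at the exponents $1/3$ and $1/2$}
At the critical exponent the steps no longer grow, so a small aiming error does not suffice. We need a strongly concave function whose gradient makes an angle bounded away from zero with the direction to $o$ along the whole trajectory. We obtain it by showing that a zigzag with long sides in the hyperbolic plane is in convex position. The construction is in Appendix~\ref{ap.border}.

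\begin{theorem}\label{th.border}
Suppose $\cM_y$ contains a totally geodesic hyperbolic plane $\cN\ni o$ of curvature $-1$. Let $(\beta,q)$ be $(1/3,1)$ or $(1/2,\infty)$, and let $\eta^y\ge40$ and $v_0^y>0$. For every $y_0\in\cN$ with $r_0$ large enough, there is an instance with exact gradients that satisfies Assumptions~\ref{as.f} and~\ref{as.oracle} with $\mu=1$ and on which $r_t\ge r_0+15t$ for all $t$.
\end{theorem}

\begin{remark}
At $\beta=1/3$, multiplying $f$ by $\lambda>0$ has the same effect as replacing $(\eta^y,v_0^y)$ by $(\lambda^{1/3}\eta^y,\lambda^{-2}v_0^y)$. Rescaling the metric also changes these two parameters only by constant factors. Thus every $\eta^y$ fails on some instance. Together with Theorems~\ref{th.stable} and~\ref{th.diverge}, this gives the following on hyperbolic space of dimension $n\ge2$ and on $\cP(n)$, $n\ge2$. For fixed hyperparameters, the iterates are bounded on all instances with $q=1$, from all initial points, \emph{if and only if} $\beta>1/3$.
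\end{remark}

\begin{remark}
The failure at $\beta=1/2$ is also caused by curvature. With exact gradients in Euclidean space, the classical argument for normalized steps applies \citep{shor1985}. Put $o=0$. Steps have length at most $\eta^y$, so $r_{t+1}>r_t$ forces $\inner{g_t^y}{z-y_t}<0$ for $z=-\eta^yg_t^y/(2\|g_t^y\|)$. Concavity then gives $f(x_t,y_t)\ge f(x_t,z)$. Hence outward steps start only in a bounded set, whatever the growth of $f$.
\end{remark}

\section{Conclusion}
On a curved dual manifold, the decay exponent of an adaptive stepsize decides whether the iterates remain bounded. We found the critical value for all power-law growth rates of the curvature and of the stochastic gradients. Under a constant lower curvature bound, any $1/2<\beta<\alpha<1$ removes the need to assume bounded iterates, global smoothness or globally bounded gradients. For linear growth, $1/3<\beta<\alpha<1$ is enough. Neither lower limit on $\beta$ can be included.

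Some questions remain. For $p<1$ and $q>1$, the matching example in Theorem~\ref{th.diverge}(c) uses noise that grows with the distance, and the threshold for exact gradients may be smaller. We treated equality $\beta=\beta^*$ only in the cases covered by Theorems~\ref{th.stable} and~\ref{th.border}. Finally, noise with only finitely many moments would require a different stability argument.

\appendix
\section{Useful lemmas}
Except in Appendix~\ref{ap.rate}, we abbreviate $g_t=g_t^y$, $v_t=v_t^y$ and $\eta=\eta^y$, and we write $u_t=\gamma_t\|g_t\|$. The positive constants $c$ and $C$ may change from line to line.

\begin{lemma}\label{le.sum}
If $0<v\le v'$ and $0<s<1$, then
\[
(v')^{1-s}-v^{1-s}\le\frac{v'-v}{(v')^s}\le\frac{(v')^{1-s}-v^{1-s}}{1-s}.
\]
\end{lemma}
\begin{proof}
The first inequality is $v/(v')^s\le v^{1-s}$. The second compares the middle term with $\int_v^{v'}z^{-s}\,dz$.
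\end{proof}

\begin{lemma}\label{le.hess}
Under Assumption~\ref{as.curv}, there is $A_0$ such that $\hess\,r(w,w)\le A_0r^p\|w^\perp\|^2$ wherever $r\ge1$. Under Assumption~\ref{as.sub}, there is $a_0>0$ such that $\hess\,r(w,w)\ge a_0r^p\|w^\perp\|^2$ for $w$ tangent to $\cN$, wherever $r\ge1$.
\end{lemma}
\begin{proof}
The Hessian of $r$ annihilates $\partial_r$. Let $S$ be its restriction to $\partial_r^\perp$ along a radial geodesic. We use Riccati comparison \citep{eschenburg1990} on an interval $[r_1,r_2]$ with $r_1>0$, in the following two forms. If the curvature is at least $-K^2$ on the interval, then $S(r_2)\le K\coth(K(r_2-r_1))$. If it is at most $-K^2$ and $S(r_1)\ge0$, then $S(r_2)\ge K\tanh(K(r_2-r_1))$. On a Hadamard manifold we always have $S(r)\ge1/r$.

Let $r\ge1$. For $r'\in[r/2,r]$ we have $2^{-|p|}r^p\le(1+r')^p\le2^{|p|}r^p$. The first comparison with $K=2^{|p|}kr^p$ gives $S(r)\le K+2/r\le(2^{|p|}k+2)r^p$. The second, applied in $\cN$ with $K=2^{-|p|}k_0r^p$, gives $S(r)\ge K\tanh(2^{-|p|-1}k_0)$, because $r^{p+1}\ge1$. If $p=-1$, use $S\ge1/r$ instead.
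\end{proof}

\section{Proof of Theorem~\ref{th.stable}}\label{ap.stable}
\begin{proof}[Proof of Lemma~\ref{le.up}]
Write $r=r(y)$ and $w=\Exp_y^{-1}(\Retr_y(u))$. If $\|w\|\le r/2$, the geodesic from $y$ to $\Exp_y(w)$ stays at distance between $r/2$ and $3r/2$ from $o$. Taylor's formula and Lemma~\ref{le.hess} then give
\[
r(\Exp_y(w))\le r+\inner{\partial_r}{w}+Cr^p\|w\|^2.
\]
If $\|w\|>r/2$, the same inequality follows from $r(\Exp_y(w))\le r+\|w\|$ and
\[
\|w\|-\inner{\partial_r}{w}\le2\|w\|\le4\|w\|^2/r\le4r^p\|w\|^2.
\]
Finally, $\|w\|^2\le\bar c\|u\|^2$. Also $\|w-u\|\le c_Rr^p\|u\|^2$, since $r^p\ge1$ for $p\ge0$ and $w=u$ for $p<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.cross}]
Let $t_2$ be the first index with $r_{t_2}>3R$, and let $t_1-1$ be the last index before $t_2$ with $r_{t_1-1}\le R$. Then $r_{t_1}\le2R$, and $R<r_t\le3R$ for $t_1\le t<t_2$. Let $I$ be the set of $t\in[t_1,t_2)$ with $r_{t+1}>r_t$. We have
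\[
R\le\sum_{t\in I}(r_{t+1}-r_t).
\]
For $t\in I$, Lemma~\ref{le.up} and \eqref{eq.oracle} give
\begin{equation}\label{eq.out}
0<r_{t+1}-r_t\le-\frac\mu2\gamma_tR+CR^p\gamma_t^2\|g_t\|^2.
\end{equation}
If $q<\infty$, then $\|g_t\|\le\Lambda(3R)^q$, and \eqref{eq.out} forces $1/\gamma_t\le CR^{p+2q-1}$. Thus $v_{t+1}\le V$ for all $t\in I$.

By \eqref{eq.oracle} we also have $\|g_t\|\ge\mu R/2$, so
\[
r_{t+1}-r_t\le\sqrt{\bar c}\,\gamma_t\|g_t\|\le C\gamma_t\|g_t\|^2/R.
\]
Together with \eqref{eq.out}, this shows that $r_{t+1}-r_t\le C(v_{t+1}-v_t)\psi(v_{t+1})$, where $\psi$ is the integrand in \eqref{eq.cross}. The function $\psi$ is decreasing, and the intervals $(v_t,v_{t+1})$ with $t\in I$ are disjoint subsets of $(0,V)$. Summing over $I$ proves \eqref{eq.cross}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.stable}]
All estimates below are uniform over the realizations of the samples.

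We first check the condition on step lengths in Lemma~\ref{le.cross}. If $\beta\ge1/2$, then $u_t\le\eta v_{t+1}^{1/2-\beta}\le\eta v_0^{1/2-\beta}$. If $\beta<1/2$, then $q<\infty$, and $r_t\le3R$ implies
\[
u_t\le\eta\|g_t\|^{1-2\beta}=\cO(R^{q(1-2\beta)}).
\]
Since $\beta_p(q)$ increases with $p$, we have $\beta>(q-1)/(2q-1)\ge(q-1)/(2q)$. This also holds in the critical case of the theorem, where $q=1$ and $\beta>0$. Hence $q(1-2\beta)<1$. As $d(y_t,y_{t+1})\le\sqrt{\bar c}\,u_t$, the condition holds for all large $R$.

It remains to show that \eqref{eq.cross} fails for large $R$. We can then take $\bar R=3R$. For finite $s\ge1$ put
\[
\tau(s)=p+(p+2s-1)\frac{1-2\beta}{\beta}.
\]
Then $\tau(s)<1$ if and only if $\beta>\beta_p(s)$. Let $V_1=R^{(p+1)/\beta}$, so that
\[
V_1^{1-\beta}/R=R^pV_1^{1-2\beta}=R^{\tau(1)}.
\]
By the first entry of the minimum, the integral over $(0,V_1)$ is $\cO(R^{\tau(1)})$. If $V>V_1$, we use the second entry on $(V_1,V)$. For $\beta>1/2$ this part is $\cO(R^pV_1^{1-2\beta})=\cO(R^{\tau(1)})$. For $\beta\le1/2$ we have $q<\infty$, and this part is at most
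\[
\eta^2R^pV^{1-2\beta}\log(V/V_1)=\cO(R^{\tau(q)}\log R).
\]
If $\beta>\beta^*(p,q)$, all these terms are $o(R)$, as required.

Finally, let $q=1$ and $\beta=\beta_p(1)$, so that $\tau(1)=1$. Using only the first entry of the minimum, \eqref{eq.cross} gives $R\le C\eta V^{1-\beta}/R\le C\eta^{1/\beta}R$. Here $C$ depends only on the constants in the assumptions. This is impossible for small $\eta$.
\end{proof}

\section{Proof of Theorem~\ref{th.rate}}\label{ap.rate}
\begin{proof}
Let $y^*(x)$ be the maximizer of $f(x,\cdot)$, and put $\Phi(x)=f(x,y^*(x))$ and $\Psi=\Phi-f$. Strong concavity gives
\begin{equation}\label{eq.eb}
d(y,y^*(x))\le\|\grad_yf(x,y)\|/\mu.
\end{equation}
By \eqref{eq.eb} at $y=o$ and Theorem~\ref{th.stable}, a fixed closed ball $\mathcal B$ contains all maximizers and all dual iterates. On $\cM_x\times\mathcal B$ the oracles are bounded by some $G$, and the gradient of $f$ is $L$-Lipschitz for some $L>0$. Put $\kappa=L/\mu$. Applying \eqref{eq.eb} at $y=y^*(x')$ shows that $y^*$ is $\kappa$-Lipschitz. By Danskin's theorem, $\grad\,\Phi(x)=\grad_xf(x,y^*(x))$, and this gradient is Lipschitz.

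Write
\[
a_t=\grad_xf(x_t,y_t),\qquad b_t=\grad_yf(x_t,y_t),\qquad e_t=\grad\,\Phi(x_t)-a_t.
\]
Then $\|e_t\|\le\kappa\|b_t\|$ by \eqref{eq.eb}. All steps lie in a fixed compact subset of the tangent bundle, and the retractions are smooth. Denoting values at $(x_t,y_t)$ by a subscript $t$, we therefore have
\begin{align}
\Phi_{t+1}&\le\Phi_t-\eta_t\inner{a_t+e_t}{g_t^x}+C\eta_t^2\|g_t^x\|^2,\label{eq.phi}\\
\Psi_{t+1}&\le\Psi_t-\eta_t\inner{e_t}{g_t^x}-\gamma_t\inner{b_t}{g_t^y}+C\eta_t^2\|g_t^x\|^2+C\gamma_t^2\|g_t^y\|^2.\label{eq.psi}
\end{align}
All sums below run over $0\le t<T$. Set
\[
W=1+v_T^x+v_T^y,\qquad X=\E\sum\|a_t\|^2,\qquad Y=\E\sum\|b_t\|^2.
\]
Each of $\alpha$, $1-\alpha$, $\beta$ and $1-\beta$ is at most $\nu$. We also use summation by parts: if the numbers $S_t$ lie in an interval of length $\Delta$ and the weights $w_t>0$ are nondecreasing, then $\sum w_t(S_t-S_{t+1})\le\Delta w_{T-1}$.

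\emph{Primal gradients.} Divide \eqref{eq.phi} by $\eta_t$ and sum. Lemma~\ref{le.sum} gives
\[
\sum\inner{a_t+e_t}{g_t^x}\le C(W^\alpha+W^{1-\alpha}).
\]
Take expectations and use $\inner{a_t+e_t}{a_t}\ge\frac12\|a_t\|^2-\frac12\kappa^2\|b_t\|^2$. This yields
\begin{equation}\label{eq.X}
X\le\kappa^2Y+C\,\E W^\nu.
\end{equation}

\emph{Dual gradients.} Define $\eta_{-1}$ and $\gamma_{-1}$ from $v_0^x$ and $v_0^y$ by the formulas of Algorithm~\ref{alg}. For $t\ge-1$ put
\[
\theta_t=\frac{\eta_t}{\gamma_t}\le\frac{\eta^x}{\eta^y}(v_{t+1}^y)^{\beta-\alpha}\le\bar\theta:=\frac{\eta^x}{\eta^y}(v_0^y)^{\beta-\alpha}.
\]
Dividing \eqref{eq.psi} by $\gamma_t$ and summing gives
\[
\sum\inner{b_t}{g_t^y}\le C(W^\beta+W^{1-\alpha}+W^{1-\beta})-\sum\theta_t\inner{e_t}{g_t^x}.
\]
Both stepsizes are nonincreasing, so
\[
\sum|\theta_t-\theta_{t-1}|\le\bar\theta\sum\left|\log\frac{\theta_t}{\theta_{t-1}}\right|
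\le\bar\theta\log\frac{\eta_{-1}\gamma_{-1}}{\eta_{T-1}\gamma_{T-1}}\le CW^\nu.
\]
Since $|\inner{e_t}{g_t^x}|\le\kappa G^2$, we may replace $\theta_t$ by $\theta_{t-1}$ at a cost of $CW^\nu$. The ratio $\theta_{t-1}$ is determined before iteration $t$. Taking expectations and applying Young's inequality, we get
\[
Y\le C\,\E W^\nu+\E\sum\kappa\theta_{t-1}\|a_t\|\|b_t\|
\le C\,\E W^\nu+\frac{X}{4\kappa^2}+\E\sum\kappa^4\theta_{t-1}^2\|b_t\|^2.
\]
Because $\alpha>\beta$, there is a constant $\bar v$ such that $\kappa^4\theta_{t-1}^2\le1/2$ whenever $v_t^y>\bar v$. For the other iterations, conditional Jensen's inequality gives
\[
\E\sum\mathbf 1_{\{v_t^y\le\bar v\}}\|b_t\|^2\le\E\sum\mathbf 1_{\{v_t^y\le\bar v\}}\|g_t^y\|^2\le\bar v+G^2.
\]
Hence $Y\le X/(2\kappa^2)+C\,\E W^\nu$.

Combining this with \eqref{eq.X} and using Jensen's inequality,
\[
X+Y\le C\,\E W^\nu\le C(1+X+Y+\sigma^2T)^\nu.
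\]
Since $X+Y$ is finite and $\nu<1$, it follows that $X+Y\le C(1+\sigma^2T)^\nu$.
\end{proof}

\section{Proof of Theorem~\ref{th.diverge}}\label{ap.diverge}
In this appendix the constants do not depend on $t$ or $y_0$. All steps are tangent to $\cN$, so the iterates stay in $\cN$. Put $a_1=2^{-|p|}a_0$. By Lemma~\ref{le.hess}, the Hessian hypothesis of Lemma~\ref{le.down} holds with $a=a_1r^p$ along any geodesic of $\cN$ that starts at distance $r\ge2$ from $o$ and has length at most $r/2$.

\begin{proof}[Proof of Lemma~\ref{le.down}]
The function $z=(r\circ\ell)'$ satisfies $z'\ge a(1-z^2)$ and $z(0)=-\lambda$. By ODE comparison, $z(s)\ge\tanh(as-\operatorname{artanh}\lambda)$. Integration gives
\[
r(\ell(u))-r(\ell(0))\ge J(au)/a,\qquad J(s):=\log(\cosh s-\lambda\sinh s).
\]
Inequality \eqref{eq.long} follows from $\cosh s-\lambda\sinh s\ge(1-\lambda)e^s/2$.

If $0\le s\le1$ and $\lambda\le s/8$, then $\cosh s-\lambda\sinh s\ge1+s^2/3$, so $J(s)\ge s^2/4$. The function $J$ is convex and $J(0)=0$. Hence $J(s)\ge sJ(1)\ge s/4$ if $s\ge1$ and $\lambda\le1/8$. This proves \eqref{eq.short}.
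\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.escape}]
The hypothesis $\beta<\beta_p(1)$ says that $\omega<p+1$. We show by induction that
\begin{equation}\label{eq.inv}
r_t\ge r_0,\qquad r_t^2\ge\tfrac\eta2\,v_t^{1-\beta}.
\end{equation}
This holds at $t=0$ if $R_1$ is large. Assume that it holds at some $t<T$. For large $R_1$ we have $r_t/2\le\|g_t\|\le2r_t$, and therefore
\[
r_t^2/4\le v_{t+1}\le(2r_t^2/\eta)^{1/(1-\beta)}+4r_t^2\le Cr_t^{2/(1-\beta)}.
\]
Enlarging $R_1$ if necessary, we obtain $c\,r_t^{1-\omega}\le u_t\le r_t/2$. The cosine $\lambda_t=-\inner{g_t}{\partial_r}/\|g_t\|$ satisfies
\[
1-\lambda_t\ge\frac{1-\lambda_t^2}{2}=\frac{\|n_t^\perp\|^2}{2\|g_t\|^2}\ge\frac{r_t^{-2p-6}}{8}.
\]
Since $p+1-\omega>0$, for large $R_1$ we have
\[
a_1r_t^pu_t\ge c\,r_t^{p+1-\omega}\ge2\log(16r_t^{2p+6}).
\]
Thus \eqref{eq.long} gives $r_{t+1}\ge r_t+u_t/2$. By Lemma~\ref{le.sum},
\[
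r_{t+1}^2-r_t^2\ge r_tu_t\ge\tfrac12\gamma_t\|g_t\|^2\ge\tfrac\eta2\left(v_{t+1}^{1-\beta}-v_t^{1-\beta}\right).
\]
This proves \eqref{eq.inv} at $t+1$. We have also shown that $r_t+c\,r_t^{1-\omega}\le r_{t+1}\le2r_t$. The mean value theorem then gives $r_{t+1}^\omega-r_t^\omega\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.diverge}]
We set the noise to zero outside $\cN$. Assumptions~\ref{as.f} and~\ref{as.oracle} are immediate for each instance below.

\emph{(a)} A uniform vector $n$ on the sphere of radius $\sigma$, in dimension at least two, satisfies $\mathbb P(\|n^\perp\|<\delta)\le C\delta$ for all $\delta>0$. By Lemma~\ref{le.escape}, the probability that the condition $\|n_t^\perp\|\ge r_t^{-(p+2)}$ first fails at time $t$ is at most $C(r_0^\omega+ct)^{-(p+2)/\omega}$. The sum of these bounds over $t\ge0$ is at most $Cr_0^{\omega-p-2}\le C/r_0$. If the condition never fails, the lemma gives the claim.

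\emph{(b)} Generate a trajectory as in Lemma~\ref{le.escape}, with $\sigma=1$, $n_t\perp\partial_r$ and $\|n_t\|=r_t^{-(p+2)}$. It suffices to construct $\varphi$ with $\grad\,\varphi(y_t)=n_t$ for all $t$. Fix a smooth function $\chi$ on $[0,\infty)$ that vanishes on $[3,\infty)$ and has $\chi'(1)=-1/2$. Put
\[
\delta_t=r_t^{-(p+1)},\qquad z_t=\Exp_{y_t}\!\left(\delta_t\frac{n_t}{\|n_t\|}\right),\qquad
\varphi_t(y)=\delta_t\|n_t\|\,\chi\!\left(\frac{d^2(y,z_t)}{\delta_t^2}\right).
\]
Then $\grad\,\varphi_t(y_t)=n_t$, and $\varphi_t$ is supported in $\{|r-r_t|\le3\delta_t\}$. For large $r_0$ we have $r_{t+1}-r_t\ge c\,r_t^{1-\omega}>6\delta_t$. Hence these shells are disjoint, and each compact set meets only finitely many of them.

On the ball of radius $2\delta_t$ about $z_t$, the curvature is at least $-Cr_t^{2p}$, and $\delta_tr_t^p\le1$. Hessian comparison therefore bounds $\hess\,d^2(\cdot,z_t)$ by a constant on this ball. It follows that $\varphi_t$ and its first two derivatives are bounded by $C\|n_t\|/\delta_t=C/r_t$. The function $\varphi=\sum_t\varphi_t$ has the required properties, and $f$ is $\frac12$-strongly concave for large $r_0$.

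\emph{(c)} We have $\beta_p(s)=\frac12+\frac{p-1}{2(p+4s-1)}$. So this case occurs only if $p<1$, and then $\beta<1/2$. Choose a finite $s\in(1,q]$ with $\beta<\beta_p(s)$. Let $e$ be a measurable unit vector field on $\cN\setminus\{o\}$ that is orthogonal to $\partial_r$. Take the noise $\pm r^se$ with a fair random sign. For $r_t\ge1$,
\[
r_t^s\le\|g_t\|\le2r_t^s,\qquad 0<\lambda_t:=r_t/\|g_t\|\le r_t^{1-s}.
\]
Put
\[
m=\max\left\{2s,\ \frac{s+1}{1-\beta},\ \frac{1-p}{1-2\beta}\right\}.
\]
We claim that $\beta m<p+2s-1$. For the three entries of the maximum, this says that $\beta D<p+2s-1$ with $D=2s$, $D=p+3s$ and $D=p+4s-1$, respectively. The last value of $D$ is the largest, and for it the inequality is $\beta<\beta_p(s)$.

Let $c_1=\frac14\min\{1,a_1/2\}$. We show by induction that, if $r_0$ is large,
\begin{equation}\label{eq.gain}
r_{j+1}-r_j\ge c_1\min\{u_j,r_j^pu_j^2\}\qquad\text{for all }j.
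\end{equation}
Assume this for all $j<t$, and fix such a $j$. If $r_j^pu_j\ge1$, then
\[
\|g_j\|^2=u_j\|g_j\|/\gamma_j\le Cv_t^\beta r_t^s(r_{j+1}-r_j).
\]
Otherwise $u_j<r_j^{-p}\le r_j$. Then $r_{j+1}\le2r_j$, and
\[
\|g_j\|^2=u_j^2/\gamma_j^2\le Cv_t^{2\beta}r_j^{-p}(r_{j+1}-r_j)\le Cv_t^{2\beta}\left(r_{j+1}^{1-p}-r_j^{1-p}\right).
\]
Summing over $j<t$ gives $v_t\le v_0+Cv_t^\beta r_t^{s+1}+Cv_t^{2\beta}r_t^{1-p}$. One of the three terms on the right is at least $v_t/3$. Since $\|g_t\|^2\le4r_t^{2s}$, we conclude that
\begin{equation}\label{eq.vm}
v_{t+1}\le Cr_t^m.
\end{equation}
Thus $r_t^pu_t\ge c\,r_t^{p+s-\beta m}$, and the exponent here is larger than $1-s$.

Let $u'=\min\{u_t,r_t/2\}$ and $a=a_1r_t^p$. Since $ar_t/2\ge a_1/2$, we have
\[
\min\{1,au'\}\ge4c_1\min\{1,r_t^pu_t\}\ge8r_t^{1-s}\ge8\lambda_t
\]
for large $r_0$. Apply \eqref{eq.short} to the initial part of the step, of length $u'$. By convexity of $r$ along the whole step,
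\[
r_{t+1}-r_t\ge\frac{u_t}{u'}\cdot\frac{u'}{4}\min\{1,au'\}\ge c_1\min\{u_t,r_t^pu_t^2\}.
\]
This proves \eqref{eq.gain}. In particular $r_t$ increases, so $v_t\ge tr_0^{2s}$. Now \eqref{eq.vm} forces $r_t\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{th.border}}\label{ap.border}
\begin{proof}
We first define a trajectory and then construct a function that produces it. Let $\rho=\sqrt{1+r^2}$, which is smooth and convex on $\cM_y$, and let $\delta=1/4$. Take $F(s)=s^2/2$ if $\beta=1/3$, and $F(s)=e^s$ if $\beta=1/2$.

\emph{Step 1: the trajectory.} Given $y_t\in\cN$, choose a unit vector $e_t$ tangent to $\cN$ that makes angle $\pi/4$ with $\partial_r$. Put
\begin{equation}\label{eq.g}
B_t=F'\!\left(\rho(y_t)+\frac\delta2\right),\qquad
g_t=-\left(r_t+\frac{B_tr_t}{\rho(y_t)}\right)\partial_r-B_te_t,
\end{equation}
and update $v_t$ and $y_t$ as in Algorithm~\ref{alg}. Since $B_t\ge r_t$, the coefficient of $-\partial_r$ lies in $[0,2B_t]$. Consequently $B_t\le\|g_t\|\le3B_t$, and the angle between $g_t$ and $-e_t$ is at most $\pi/4$. The angle between $g_t$ and $-\partial_r$ lies in $[1/4,\pi/4]$, because its tangent is at least $1/(2\sqrt2+1)>\tan(1/4)$.

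On $\cN$ we have $\hess\,r(w,w)=\coth(r)\|w^\perp\|^2$. Hence \eqref{eq.long} applies with $a=1$ to steps of any length. As $\log(2/(1-\cos\frac14))<5$,
\begin{equation}\label{eq.15}
u_t\ge20\quad\Longrightarrow\quad r_{t+1}-r_t\ge u_t-5\ge\max\{15,u_t/2\}.
\end{equation}
We check by induction that $u_t\ge20$ for all $t$ when $r_0$ is large.

Let $\beta=1/3$. Then $r_t\le\|g_t\|\le4r_t$. We include in the induction the inequality $r_t^2\ge\frac\eta4v_t^{2/3}$, which holds at $t=0$. It gives
\[
v_{t+1}\le(4/\eta)^{3/2}r_t^3+16r_t^2\le8(4/\eta)^{3/2}r_t^3,
\]
so $u_t\ge\eta^{3/2}/4\ge20$. By \eqref{eq.15} and Lemma~\ref{le.sum},
\[
r_{t+1}^2-r_t^2\ge r_tu_t\ge\tfrac14\gamma_t\|g_t\|^2\ge\tfrac\eta4\left(v_{t+1}^{2/3}-v_t^{2/3}\right),
\]
which closes the induction.

Let $\beta=1/2$, and take $r_0$ so large that $B_0^2\ge v_0$. If $u_j\ge20$ for all $j<t$, then $B_{j+1}\ge e^{14}B_j$ for these $j$. Thus
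\[
v_t\le v_0+9\sum_{j<t}B_j^2\le2B_t^2\le2\|g_t\|^2,
\]
and $u_t\ge\eta/\sqrt3\ge20$.

In both cases $r_{t+1}\ge r_t+15$ for all $t$.

\emph{Step 2: convex position.} Let $z_t=\Exp_{y_t}(-\delta e_t)$. Consider the geodesic of $\cN$ through $z_t$ perpendicular to the segment $[y_t,z_t]$. Let $H_t$ be the closed half-plane that it bounds and that does not contain $y_t$. We claim that $H_t$ contains $o$ and every $z_j$.

Suppose a point of $\cN$ lies at distance $D$ from $y_t$, in a direction at angle $\vartheta<\pi/2$ from $-e_t$. By hyperbolic right-triangle trigonometry, it belongs to $H_t$ if and only if $\tanh D\cos\vartheta\ge\tanh\delta$. This holds whenever $D\ge1$ and $\vartheta\le\pi/3$. The points $o$ and $z_j$, $j\ne t$, are at distance at least $14$ from $y_t$. So we only need to check their angles.

The point $o$ is seen at angle $\pi/4$.

If $j<t$, then $r(z_j)\le r_t-14$. The angle at $y_t$ between $o$ and $z_j$ is acute, because the side opposite to it is not the longest side of the triangle. By the law of sines, its sine is at most $\sinh(r_t-14)/\sinh r_t\le e^{-14}$. Hence $\vartheta\le\pi/3$.

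If $j>t$, join $y_{t+1}$ to $z_j$ by the broken geodesic $y_{t+1},\dots,y_j,z_j$. The piece that starts at $y_i$ lies on a complete geodesic which meets the radial line at $y_i$ at an angle in $[1/4,\pi/4]$. The distance $D_i$ from $o$ to this geodesic satisfies
\[
\sinh D_i\ge\sin(1/4)\sinh r_i\ge\sinh(r_i-2).
\]
Its distance from $y_t$ is therefore at least $r_i-2-r_t\ge13(i-t)$. By the formula for the angle of parallelism, a complete geodesic at distance $D$ subtends the angle $4\arctan e^{-D}\le4e^{-D}$. So the angle at $y_t$ between $y_{t+1}$ and $z_j$ is at most $\sum_{i>t}4e^{-13(i-t)}<\pi/12$. The point $y_{t+1}$ lies in the direction $g_t$, which is within $\pi/4$ of $-e_t$. Again $\vartheta\le\pi/3$, and the claim follows.

\emph{Step 3: the function.} The set $\mathcal K=\bigcap_tH_t$ is closed and convex in $\cN$, and hence in $\cM_y$. It contains $o$. Since $z_t\in\mathcal K\subset H_t$, the point of $\mathcal K$ nearest to $y_t$ is $z_t$.

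In a Hadamard manifold, the distance $d_{\mathcal K}$ to a closed convex set is convex, and the nearest-point projection $\Pi$ is $1$-Lipschitz \citep[II.2.4 and II.2.5]{bridson1999}. By Danskin's theorem, $d_{\mathcal K}^2$ is differentiable with gradient $-2\Exp_y^{-1}(\Pi y)$. Define
\[
h(y)=\begin{cases}d_{\mathcal K}(y)^2/(2\delta),&d_{\mathcal K}(y)\le\delta,\\ d_{\mathcal K}(y)-\delta/2,&d_{\mathcal K}(y)\ge\delta.\end{cases}
\]
Then $h$ is convex and $0\le h\le r$. Its gradient $-\Exp_y^{-1}(\Pi y)/\max\{\delta,d_{\mathcal K}(y)\}$ is locally Lipschitz and has norm at most one. Moreover $h(y_t)=\delta/2$ and $\grad\,h(y_t)=e_t$. Set
\[
f=-\tfrac12r^2-F(\rho+h).
\]
Since $F$ is convex and increasing on $[0,\infty)$, the function $f$ is $1$-strongly concave. Its gradient is locally Lipschitz, and at $y_t$ it equals the vector $g_t$ in \eqref{eq.g}. So Algorithm~\ref{alg} with exact gradients follows the trajectory of Step~1. For $\beta=1/3$ we also have $\|\grad\,f\|\le r+2(\rho+r)\le5\rho$, and Assumption~\ref{as.oracle} holds with $q=1$.
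\end{proof}

\end{document}
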